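\documentclass[letterpaper,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath, amssymb, amsthm, cite}

\def\E{\mathop{\mathrm{E}}\nolimits}
\def\KL{\mathrm{KL}}
\def\one{\mathbf{1}}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}

\title{What Disorder Is Worth: \\ The Rate--Distortion Function of I.I.D.\ Unordered Data to Within Constants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies lossy coding of $n$ i.i.d.\ letters when source and reproduction are compared after the most favorable rearrangement. Suppose that the distortion is the $p$th power of a metric, $p\ge1$, on a complete separable alphabet, and that the letters have finite $p$th moment. Then the rate--distortion function is determined for every $n$ and at every rate, up to constant factors in rate and distortion and a constant number of bits in total. The constants depend only on $p$; for squared error they are the same for all sources in all dimensions. The formula is a sum of $n$ relative entropies, each minimized over a sample-dependent distribution on the letter alphabet. For an arbitrary single-letter distortion measure, the rate per letter is within two bits of the rate needed to describe one letter by a list of $n$ candidates, and this constant cannot be lowered below $1.88$. For Gaussian vectors under squared error, with any dimension and covariance, disregarding order saves $\min\{R(D),\log n\}$ nats per letter, to within $\sqrt{\log n}+2$.
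\end{abstract}

\begin{IEEEkeywords}
empirical measures, lossy compression, multisets, optimal matching, point clouds, rate--distortion theory
\end{IEEEkeywords}

\bigskip
``smaismrmilmepoetaleumibunenugttauiras''
\hspace*{\fill}\emph{--- Galileo in 1610, reporting on Saturn}

\section{Introduction}
How many bits does it take to say roughly where a million points are, if nobody will ask which point was which? The points might be a scanned surface, the particles of a filter, or a training set. In each case a reproduction is good if its points can be paired with the originals at small cost.

Varshney and Goyal~\cite{VG} posed this problem and examined its extremes. For a large class of real sources, they showed that the mean squared error vanishes as the number of letters $n$ grows, even at zero rate. At a fixed distortion they found that $O(\log n)$ bits suffice in total. At high resolution they found a saving of $\log n!$ over ordered coding, which is never fully realized at a finite rate. They left the rate--distortion function between these extremes undetermined.

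The closest later work is by Koliander, Schuhmacher, and Hlawatsch~\cite{KSH}. They give general upper and lower bounds for finite point processes and evaluate them for unordered Gaussian vectors and for a Poisson process on a square. Arrival times have been studied under several fidelity criteria~\cite{Rubin,Gallager,LMW}, and lossless multiset codes are now practical~\cite{Severo}. At zero rate the problem is essentially that of random matching, whose answer depends delicately on geometry~\cite{AKT,WB}. We know of no earlier pair of bounds that agree up to constants for all sources and rates.

Our main result, Theorem~\ref{thm:main}, provides such a pair when the letters are i.i.d.\ with finite $p$th moment and the distortion is the $p$th power of a metric. Remove $m$ of the letters, and put in their place $m$ copies of a distribution $Q$. Ask how close $Q$ can be to the source distribution, in relative entropy, if the replacement must respect the distortion constraint. The sum of the answers over $m$ is the rate--distortion function, up to constants that depend only on $p$. No density, dimension, or doubling property is assumed.

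The second result, Theorem~\ref{thm:list}, drops the metric assumption and has an additive error in place of a multiplicative one. For i.i.d.\ letters, disregarding order is worth as much as decoding each letter to a list of size $n$, to within two bits per letter.

\subsection{Notation and Formalism}
The letters $X_1,\ldots,X_n$ are i.i.d.\ with parent distribution $P$ on $\mathcal X$. Alphabets are standard Borel, and $d\ge0$ is a measurable single-letter distortion. A multiset is identified with its counting measure. We write
\[
\xi_m=\sum_{i\le m}\delta_{X_i},\qquad \xi=\xi_n,\qquad P_m=\xi_m/m .
\]
For a signed measure $\mu$, we write $\mu(f)$ or $\mu f$ for $\int f\,d\mu$. Its variation measure is $|\mu|$, and $\|\mu\|$ is the total mass of $|\mu|$.

A \emph{plan} is a finite nonnegative measure $\gamma$ on pairs, with marginals $\gamma_1$ and $\gamma_2$. For measures of equal mass, let
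\[
T(\mu,\nu)=\inf\{\gamma(d):\gamma_1=\mu,\ \gamma_2=\nu\}.
\]
For two multisets of size $n$ this equals $\min_\pi\sum_i d(x_i,y_{\pi(i)})$, which is $n$ times the word distortion of~\cite{VG}. The object of study is
\[
R_n(D)=\inf\{I(\xi;\hat\xi):\E T(\xi,\hat\xi)\le nD\},
\]
where $\hat\xi$ is a random multiset of $n$ reproduction letters. Thus $R_n$ is a total rate, and $R_1=R$ is the ordinary rate--distortion function.

Let $R_n^{\rm op}(D)$ be the infimum of expected length over prefix codes for a \emph{single} multiset that meet the same constraint, with a possibly randomized encoder. Logarithms are natural, and rates and lengths are in nats unless bits are named. Relative entropy is written $\KL$.

The notation $a\lesssim b$ means $a\le Cb$ with $C$ depending only on the exponent $p$. It is used for measures as well as numbers, and $a\asymp b$ means $a\lesssim b\lesssim a$.

\subsection{Outline}
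Section~\ref{sec:formula} states the formula, proves the converse, and evaluates an example. Section~\ref{sec:code} constructs the code. Section~\ref{sec:lists} treats arbitrary distortion measures and Gaussian letters, and can be read independently. Section~\ref{sec:end} discusses what remains open.

\section{A Formula for All Rates}
\label{sec:formula}
In this section and the next, $(\mathcal X,\rho)$ is a complete separable metric space that also serves as the reproduction alphabet. We take $d=\rho^p$ with $p\ge1$, and assume $\E\rho(X_1,x_0)^p<\infty$ for some $x_0$. Recall that $T$ is jointly convex and that $T^{1/p}$ satisfies the triangle inequality.

\subsection{Smoothing the Empirical Distribution}
The lossless case suggests what to look for. Given $\xi$ and the letters $X_{m+1}^n$, the letter $X_m$ has distribution $P_m$. On a finite alphabet the chain rule therefore gives
\begin{equation}
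\label{eq:lossless}
H(\xi)=\sum_{m=1}^n I(X_m;\xi\mid X_{m+1}^n)=\sum_{m=1}^n\E\KL(P_m\|P).
\end{equation}
This is a form of the entropy increment formula for random walks~\cite{KV}.

When distortion is allowed, we replace $P_m$ by a nearby distribution that is more plausible under $P$. Define
\begin{equation}
\label{eq:formula}
r_m(D)=\inf\big\{\E\KL(Q\|P):\ \E T(\xi,\ \xi-\xi_m+mQ)\le nD\big\},
\qquad
\Sigma_n(D)=\sum_{m=1}^n r_m(D).
\end{equation}
The infimum is over random probability measures $Q$ on $\mathcal X$, defined jointly with the letters. At $D=0$ the constraint forces $Q=P_m$, and we recover (\ref{eq:lossless}).

\begin{thm}
\label{thm:main}
For each $p\ge1$ there is a constant $C_p$ with the following property. For every complete separable metric alphabet with $d=\rho^p$, every i.i.d.\ source with finite $p$th moment, every $n\ge1$, and every $D>0$,
\[
\Sigma_n(2^pD)\ \le\ R_n(D)\ \le\ R_n^{\rm op}(D)\ \le\ C_p\,\Sigma_n(D/C_p)+C_p .
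\]
\end{thm}

The middle inequality is the usual converse for prefix codes. We prove the first inequality now and the last in Section~\ref{sec:code}.

\begin{IEEEproof}[Proof of the lower bound]
Let $\hat\xi$ be generated from $\xi$, with $\E T(\xi,\hat\xi)\le nD$. Let $\mathcal G_m$ be the $\sigma$-algebra generated by $(\hat\xi,X_{m+1}^n)$, and let $Q_m$ be the conditional distribution of $X_m$ given $\mathcal G_m$. By independence of the letters,
\[
I(\xi;\hat\xi)=\sum_{m=1}^n I(X_m;\hat\xi\mid X_{m+1}^n)=\sum_{m=1}^n\E\KL(Q_m\|P).
\]
The first $m$ letters are exchangeable given $\mathcal G_m$, so
$\bar\xi=\E[\xi\mid\mathcal G_m]=\xi-\xi_m+mQ_m$.
Convexity gives $\E T(\bar\xi,\hat\xi)\le nD$. The triangle inequality then gives $\E T(\xi,\bar\xi)\le2^pnD$. Hence $\E\KL(Q_m\|P)\ge r_m(2^pD)$.
\end{IEEEproof}

\subsection{Reading the Formula}
The definition of $R_n$ optimizes a channel between spaces of multisets, and this optimization is absent from (\ref{eq:formula}). After a Lagrange multiplier is introduced, each realization of the sample poses a separate convex problem in one distribution on $\mathcal X$. It is an entropy--transport problem of the kind studied in~\cite{LMS}.

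For $p=1$, mass common to both arguments of $T$ cancels, and the constraint becomes $\E T(P_m,Q)\le nD/m$. On a finite alphabet, Kantorovich duality and the minimax theorem give
\[
\min_Q\big[\KL(Q\|P)+t\,T(P_m,Q)\big]=\max_{f\ t\text{-Lipschitz}}\big[P_mf-\log Pe^f\big].
\]
The right side is the log-likelihood per letter gained by fitting a Lipschitz exponential tilt of $P$ to the sample. The cost of describing a multiset is thus governed by how much its subsamples can be overfitted.

The following inequality will be used twice. Let $N$ be a centered sum of independent $[0,1]$-valued variables, with variance $s$. Then $\E N^4\le s+3s^2$, so H\"older's inequality gives
\begin{equation}
\label{eq:moment}
\E|N|\ge s/\sqrt{1+3s}.
\end{equation}

As an example, take $P$ uniform on $[0,1]$ with absolute error. Let $Q$ be the histogram of $P_m$ on $k$ equal bins. Then $\E\KL(Q\|P)\le(k-1)/m$. At every point, the distribution functions of $P_m$ and $Q$ differ by a centered variable of variance at most $1/(km)$, so $\E T(P_m,Q)\le(km)^{-1/2}$. Choosing $k=\lceil m/(nD)^2\rceil$ gives $r_m(D)\le(nD)^{-2}$.

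In the other direction, let $k\le m$. Let $f$ consist of a tent of height $1/(2k)$ on each bin, with signs chosen to maximize $(P_m-P)f$. Testing against $f$, and using (\ref{eq:moment}) and Pinsker's inequality, gives
\[
nD/m\ge c(km)^{-1/2}-\sqrt{r_m(D)}/k
\]
for an absolute constant $c\in(0,1]$. For $D\ge1/n$, take $k=\lfloor c^2m/(2nD)^2\rfloor$. Whenever $k\ge1$ we obtain $r_m(D)\gtrsim(nD)^{-2}$. Theorem~\ref{thm:main} therefore yields
\[
1+R_n(D)\asymp 1+\frac1{nD^2},\qquad D\ge1/n .
\]
The logarithmic factor paid by a code that sends bin counts exactly is absent.

\section{Coding with Synthetic Multisets}
\label{sec:code}
The encoder approximates the fluctuation $\xi-nP$ by a small tilt of $P$. It amplifies the tilt, draws a synthetic multiset of half the size from the tilted distribution, and sends that multiset. This is cheap because the synthetic multiset resembles a sample from $P$. The decoder's error is now the sampling noise of the synthetic multiset, scaled down by one half. That noise is coded in the same way, and the process repeats.

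The sampling noise plays a role like that of dither in~\cite{ZF}. Two difficulties require further work. Some fluctuations, such as isolated letters, are not small tilts. Also, the decoder obtains a signed measure, and for $p>1$ transport cost is not a function of the difference of its arguments.

\subsection{Reduction to Finite Alphabets}
\begin{prop}
\label{prop:finite}
Let $\mathcal X$ be finite and $P$ strictly positive. Put
\[
F_m=\E\min_Q\Big[\KL(Q\|P)+\tfrac1nT(\xi,\xi-\xi_m+mQ)\Big],\qquad F=1+\sum_{m=1}^nF_m .
\]
Then some random multiset $\hat\xi$ of size $n$ satisfies $I(\xi;\hat\xi)+\E T(\xi,\hat\xi)\lesssim F$.
\end{prop}

\begin{IEEEproof}[Proof of the upper bound in Theorem~\ref{thm:main}, given Proposition~\ref{prop:finite}]
Fix $D>0$ with $S=\Sigma_n(D)+1$ finite. Choose $Q_1,\ldots,Q_n$ feasible in (\ref{eq:formula}) with $\sum_m\E\KL(Q_m\|P)\le S$. Rescale the metric, and $D$ with it, so that $nD=S$.

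Let $\pi$ map each point to a nearest one among the first $N$ terms of a dense sequence. The measures $P$ and $\E Q_m$ have finite $p$th moments. By dominated convergence, the expected cost of moving $\xi$ or $\xi-\xi_m+mQ_m$ to its image under $\pi$ tends to zero as $N\to\infty$. Relative entropy does not increase under $\pi$. Hence, for large $N$, the source $\pi(X_i)$ restricted to its support has $F\le4S$, and $\E T(\xi,\pi\xi)\le S$.

Applying the proposition to this source gives $I(\xi;\hat\xi)\lesssim S$ and $\E T(\xi,\hat\xi)\lesssim S=nD$. Thus $R_n(CD)\le C(\Sigma_n(D)+1)$ for some $C$ depending only on $p$.

Finally, Li and El Gamal~\cite{LEG} prove the following one-shot theorem: if a source has rate--distortion function $R$ bits at a given distortion, then that distortion is attained by a prefix code, with possibly randomized encoder, at any expected length above $R+\log_2(R+1)+6$ bits. Applied to the source $\xi$, this gives $R_n^{\rm op}\lesssim R_n+1$.
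\end{IEEEproof}

The rest of the section proves Proposition~\ref{prop:finite}. With $h=dQ/dP$, we use the elementary inequalities
\begin{equation}
\label{eq:kl}
\KL(Q\|P)\ge\tfrac13P\big(\min\{(h-1)^2,|h-1|\}\big),
\qquad
\KL(Q\|P)\ge Qf-P(e^f-1).
\end{equation}
For an integer-valued $Z$ and $\lambda\ge1$, comparison with the distribution proportional to $e^{-\lambda|z|}$ gives
\begin{equation}
\label{eq:ent}
H(Z)\le\lambda\E|Z|+4e^{-\lambda}.
\end{equation}

\subsection{Cancelling Common Mass}
It will help to allow mass to be discarded at a price, as in~\cite{FG}. Let $v>0$ be a $1$-Lipschitz function, to be chosen in (\ref{eq:v}). For measures of any masses, define
\begin{align*}
T_*(\mu,\nu)&=\min\big[\gamma(d)+(\mu-\gamma_1)(v^p)+(\nu-\gamma_2)(v^p)\big],\\
J(\mu,\nu)&=\min\big[\gamma(d)+(\mu-\gamma_1)(v^p)\big],
\end{align*}
both over plans with $\gamma_1\le\mu$ and $\gamma_2\le\nu$. Both are homogeneous and subadditive in $(\mu,\nu)$, and hence convex.

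The quantity $T_*^{1/p}$ satisfies the triangle inequality. To see this, adjoin a point $*$ at distance $v(x)$ from each $x$, and replace $\rho(x,x')$ by $\min\{\rho(x,x'),v(x)+v(x')\}$. Then $T_*$ is the ordinary transport cost after both measures are padded at $*$ to a sufficiently large common mass.

The quantity $J(\mu,\nu)$ increases in $\mu$ and decreases in $\nu$. Some $\nu'\le\nu$ has $T_*(\mu,\nu')\le J(\mu,\nu)$. Composing plans and using the Lipschitz property of $v$ gives
\begin{equation}
\label{eq:Jtri}
J(\mu,\lambda)\le2^{p-1}\big[J(\mu,\nu)+J(\nu,\lambda)\big].
\end{equation}

For $p>1$, mass added to both sides can lower the transport cost by providing stepping stones. The next lemma limits this effect. Its proof adapts an argument from~\cite{GHO}.

\begin{lemma}
\label{lem:cancel}
If $0\le\sigma\le A(\mu+\nu)$, then $T_*(\mu,\nu)\le C_{p,A}\,T_*(\mu+\sigma,\nu+\sigma)$. The same holds for $T$ when $\|\mu\|=\|\nu\|$.
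\end{lemma}
\begin{IEEEproof}
Write $W$ for the $p$th root of either cost. Let $\mu_t=(1-t)\mu+t\nu$ and $a=4^{-p}$. By subadditivity, $W(\mu_0,\mu_a)$ and $W(\mu_{1-a},\mu_1)$ are each at most $W(\mu,\nu)/4$.

For $t\in[a,1-a]$ and $0<h\le a/(A+1)$, we have $\mu_t\ge h(\mu+\sigma)$ and
$\mu_{t+h}=\mu_t-h(\mu+\sigma)+h(\nu+\sigma)$.
So $W(\mu_t,\mu_{t+h})\le h^{1/p}W(\mu+\sigma,\nu+\sigma)$. At most $\lceil(A+1)/a\rceil$ such steps lead from $a$ to $1-a$. Apply the triangle inequality and subtract $W(\mu,\nu)/2$ from both sides.
\end{IEEEproof}

As a first application, we show that a minimizer $Q^*$ in the definition of $F_n$ satisfies
\begin{equation}
\label{eq:top}
\E\big[n\KL(Q^*\|P)+T(\xi,nQ^*)\big]=nF_n\lesssim F .
\end{equation}
Fix $m\ge n/2$. Solve the problem defining $F_m$ with each $m$-subset of the letters in place of the first $m$, and let $\bar Q$ be the average of the solutions. Convexity gives
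\[
\E\Big[\KL(\bar Q\|P)+\tfrac1nT\big(\xi,(1-\tfrac mn)\xi+m\bar Q\big)\Big]\le F_m .
\]
Lemma~\ref{lem:cancel} removes the common mass $(1-m/n)\xi$, so $F_n\lesssim F_m$. Summing over $m\ge n/2$ proves (\ref{eq:top}).

\subsection{Cells and Their Prices}
Mass that cannot be expressed as a small tilt will be described by naming the cell in which it lies. Cells should be larger where letters are rare. With $B(x,r)$ the closed ball, let
\[
u(x)=\min\{r\ge1:\ nP(B(x,r))\ge e^{-r^p}\}.
\]
We select \emph{centers} by the greedy rule familiar from covering arguments and facility location~\cite{MP}. Scan the points in increasing order of $u$, and keep $y$ if it is farther than $6u(y)$ from all centers already kept. The balls $B(y,3u(y))$ around the centers are disjoint. Every $x$ has a center $y'$ with $u(y')\le u(x)$ and $\rho(x,y')\le6u(x)$.

Assign $x$ to $y$ if $x\in B(y,3u(y))$, and assign any other $x$ to such a $y'$. This partitions $\mathcal X$ into cells $V_y\supset B(y,3u(y))$ such that
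\begin{equation}
\label{eq:cell}
u(y)\le2u(x)\quad\mbox{and}\quad\rho(x,y)\le6u(x)\qquad\mbox{for }x\in V_y .
\end{equation}
Only the case $x\in B(y,3u(y))$ with $u(x)<u(y)$ needs checking. In that case $y'$ was kept before $y$, so $6u(y)<\rho(y,y')\le3u(y)+6u(x)$, and both inequalities follow.

Let $c_y=nP(V_y)$, and let $y_0$ be a center with the largest $c_y$. Give the cells prices $\omega_y\ge1$ by setting $\omega_{y_0}=1$ and
\[
\omega_y=(p+1)\log\frac1{\theta_y},\qquad \theta_y=\frac{e^{-u(y)^p}}{16(1+c_y)},\qquad y\ne y_0 .
\]
Now fix
\begin{equation}
\label{eq:v}
v(x)=\min_y\big[\omega_y^{1/p}+\rho(x,y)\big],
\end{equation}
with the minimum over centers. By (\ref{eq:cell}), for $x,x'\in V_y$,
\begin{equation}
\label{eq:within}
d(x,x')\lesssim u(x)^p+u(x')^p,\qquad v(x)^p\lesssim u(x)^p+\omega_y .
\end{equation}
The next lemma says that $F$ pays for these choices.

\begin{lemma}
\label{lem:prices}
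Each of the following is $\lesssim F$:
\[
\mbox{(i) } nP\big(u^p\one_{u\ge2}\big),\qquad
\mbox{(ii) } \sum_ye^{-\omega_y},\qquad
\mbox{(iii) } \sum_y\omega_yc_ye^{-c_y/8}.
\]
\end{lemma}
\begin{IEEEproof}
Write $G=n\KL(Q^*\|P)+T(\xi,nQ^*)$, so that $\E G\lesssim F$ by (\ref{eq:top}).

(i) Let $\mathcal I=\{i:u(X_i)\ge2\}$ and $f(x)=\max_{i\in\mathcal I}\,(u(X_i)^p-d(X_i,x))_+$, with $f=0$ if $\mathcal I$ is empty. Integrating against an optimal plan gives
$T(\xi,nQ^*)+nQ^*f\ge\sum_{\mathcal I}u(X_i)^p$.
For $i\in\mathcal I$, the open ball of radius $u(X_i)$ about $X_i$ has $nP$-mass at most $e^{-u(X_i)^p}$. Hence $nP(e^f-1)\le|\mathcal I|$. By (\ref{eq:kl}),
\[
G\ge\sum_{\mathcal I}u(X_i)^p-|\mathcal I|\ge\tfrac12\sum_{\mathcal I}u(X_i)^p,
\]
and we take expectations.

(ii) For $y\ne y_0$, let $f_y=\min\{1,(2u(y)-\rho(\cdot,y))_+\}$ and $N_y=(\xi-nP)f_y$. The function $f_y$ equals $1$ on $B(y,u(y))$ and vanishes outside $V_y$, and $P(V_y)\le1/2$. So $N_y$ has variance at least $nP(f_y^2)/2\ge e^{-u(y)^p}/2$. By (\ref{eq:moment}), $\E|N_y|\ge e^{-u(y)^p}/4$.

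Put $f=\sum_{y\ne y_0}\mathrm{sgn}(N_y)\theta_y^pf_y$. We claim that
\[
f(x)-f(x')-d(x,x')\le\sum_{y\ne y_0}\theta_y^{p+1}\one_{V_y}(x).
\]
Since $|f|\le1/16$, the left side can be positive only if $\rho(x,x')<1$ and one of the two points lies in some $B(y,2u(y))$ with $y\ne y_0$. Both points then lie in $V_y$, and the left side is at most $\theta_y^p\rho-\rho^p$, where $\rho=\rho(x,x')$. This is nonpositive for $\theta_y\le\rho<1$ and at most $\theta_y^{p+1}$ for $\rho<\theta_y$, which proves the claim.

Integrate the claim against an optimal plan, and use (\ref{eq:kl}) together with $e^f-1\le f+f^2$. We obtain
\[
\E G\ge\sum_{y\ne y_0}\big[\theta_y^p\E|N_y|-\theta_y^{2p}c_y-\theta_y^{p+1}c_y\big]
\ge\sum_{y\ne y_0}\theta_y^p\,\frac{e^{-u(y)^p}}8\ge\sum_{y\ne y_0}e^{-\omega_y}.
\]
The term of $y_0$ is at most $1\le F$.

(iii) The term of $y_0$ is bounded. For another center with $u(y)<4$, the term is $\lesssim(1+c_y)^{-p-1}\lesssim e^{-\omega_y}$, and (ii) applies. If $u(y)\ge4$, the term is $\lesssim u(y)^pc_y$. In that case $u\ge u(y)/2\ge2$ throughout $V_y$, and (i) applies.
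\end{IEEEproof}

We will use (i) in the following form. For a random nonnegative measure $\alpha$,
\begin{equation}
\label{eq:principle}
\E\alpha\lesssim nP\quad\Longrightarrow\quad\E\alpha(u^p)\lesssim\E\|\alpha\|+F .
\end{equation}

\subsection{One Synthetic Multiset}
In this subsection $\zeta$ is the multiset of $\ell\le n$ i.i.d.\ letters from a fixed distribution $Q\le2P$. For any signed measure $\mu$, let
\[
\mu^\flat=\sum_y\mu(V_y)P(\cdot\mid V_y)
\]
be its average over cells. The code will use $\zeta$, $\zeta^\flat$, and $nP$ as stepping stones. The next lemma allows them to be traded for the source letters.

\begin{lemma}
\label{lem:medium}
$\E J(\zeta+\zeta^\flat+nP,\,17nP)\lesssim F$ and $\E J(nP,4\xi)\lesssim F$.
\end{lemma}
\begin{IEEEproof}
Let $\alpha$ and $\nu$ be random nonnegative measures with $\E\alpha,\E\nu\lesssim nP$. In each cell, move as much of $\alpha$ into $\nu$ as fits, and discard the rest. By (\ref{eq:within}) and (\ref{eq:principle}),
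\begin{equation}
\label{eq:stray}
\E J(\alpha,\nu)\lesssim\E\|\alpha\|+F+\sum_y\omega_y\E\big(\alpha(V_y)-\nu(V_y)\big)_+ .
\end{equation}
Chernoff bounds give
\begin{equation}
\label{eq:chernoff}
\E\big(c_y-2\xi(V_y)\big)_+\le c_ye^{-c_y/8},\qquad
\E\big(\zeta(V_y)-4c_y\big)_+\le4c_ye^{-c_y/8}.
\end{equation}
For the second, a binomial $N$ with mean at most $2c$ has $\E(N-4c)_+\le\E N2^{N-4c}\le4c\,e^{2c}2^{-4c}$. In each use of (\ref{eq:stray}) below, the last sum is therefore $\lesssim F$ by Lemma~\ref{lem:prices}(iii).

First, $nP\le2nQ^*+\alpha$ with $\alpha=n(P-2Q^*)_+\le nP$. By (\ref{eq:kl}) and (\ref{eq:top}), $\E\|\alpha\|\lesssim F$. Move $2nQ^*$ to $2\xi$ using (\ref{eq:top}), and apply (\ref{eq:stray}) with $\nu=2\xi$. This proves the second assertion.

Next, take an optimal plan from $\xi$ to $nQ^*$ and retain the part that arrives in $\min\{nQ^*,2nP\}$. The unmoved mass $\alpha\le\xi$ again has $\E\|\alpha\|\lesssim F$. Applying (\ref{eq:stray}) with $\nu=4nP$ gives $\E J(\xi,6nP)\lesssim F$.

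To pass from $\xi$ to $\zeta$, keep each letter of $\zeta$ with probability $1/2$, and otherwise replace it by a letter from $2P-Q$. Add $n-\ell$ letters from $P$. The result $\tilde\xi$ is distributed as $\xi$, and $\E[\tilde\xi\mid\zeta]\ge\zeta/2$. Jensen's inequality gives $\E J(\zeta,12nP)\lesssim F$.

Finally, $\alpha=(\zeta^\flat-4nP)_+$ has cell masses $(\zeta(V_y)-4c_y)_+$, so $\E\|\alpha\|\lesssim F$. Applying (\ref{eq:stray}) with $\nu=0$ gives $\E J(\zeta^\flat,4nP)\lesssim F$. Subadditivity completes the proof.
\end{IEEEproof}

We now split the sampling noise of $\zeta$ into a part that is cheap to transport, a small tilt, and a quantized remainder. For a plan $\gamma$, call $\partial\gamma=\gamma_1-\gamma_2$ its boundary and $\bar\gamma=\gamma_1+\gamma_2$ its load. Reversing a plan negates its boundary and preserves its cost and load. Set $\epsilon=1/16$.

\begin{lemma}
\label{lem:split}
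Let $\ell/2\le m\le\ell$. There are a plan $\gamma$ and functions $g$ and $z$ on $\mathcal X$, determined by $\zeta$ and $Q$, such that
\begin{equation}
\label{eq:split}
\zeta-\ell Q=\partial\gamma+\ell gP+\epsilon\ell zP
\end{equation}
and the following hold.
\begin{enumerate}
\item[(a)] $Pg=0$ and $|g|\le1/4$.
\item[(b)] $z$ has a constant value $z_y$ on each cell, and $z_y$ is an integer for $y\ne y_0$.
\item[(c)] $\bar\gamma+\ell|z|P\lesssim\zeta+\zeta^\flat+nP$.
\item[(d)] $\E P(g^2+|z|)\lesssim F_m$ and $\E\gamma(d)\lesssim nF_m+F$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
\emph{Step 1: letters from $P$.} Let $Q'$ attain the minimum in $F_m$. Write $Q'=(1+g)P+(Q'-2P)_+$, so that $|g|\le1$. From an optimal plan between $\xi$ and $\xi-\xi_m+mQ'$, remove the portion that arrives in $m(Q'-2P)_+$. Call the rest $\gamma$, and let $\beta=\xi-\gamma_1$. Then
\[
\xi_m-mP=\partial\gamma+\beta+mgP,\qquad \bar\gamma+|\beta|\le2\xi+2nP,
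\]
and (\ref{eq:kl}) gives
\begin{equation}
\label{eq:budget}
\E\Big[\tfrac1n\gamma(d)+\tfrac1m\|\beta\|+P(g^2)\Big]\lesssim F_m .
\end{equation}

\emph{Step 2: letters from $Q$.} Draw $m$ of the letters of $\zeta$ at random without replacement. For each $i\le m$, toss an independent coin. With probability $1/4$, let $X_i$ be the $i$th letter drawn and let $X_i'$ be a fresh letter from $Q$. Otherwise draw $(X_i,X_i')$ from $(4P\otimes P-Q\otimes Q)/3$. For $m<i\le n$, draw the pair from $P\otimes P$. Each of the two resulting samples is i.i.d.\ from $P$, and
\[
\E[\xi_m-\xi_m'\mid\zeta]=\frac m{4\ell}(\zeta-\ell Q),\qquad
\E[\xi+\xi'\mid\zeta]\le\zeta+2nP .
\]
Apply Step 1 to both samples and subtract. Take the conditional expectation given $\zeta$, and multiply by $4\ell/m\le8$. This gives new $\gamma$, $\beta$, and $g$ with
\begin{equation}
\label{eq:step2}
\zeta-\ell Q=\partial\gamma+\beta+\ell gP,\qquad \bar\gamma+|\beta|\lesssim\zeta+nP,
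\end{equation}
and $|g|\le8$. By convexity, (\ref{eq:budget}) still holds.

Transfer $\ell g\one_{|g|>\epsilon}P$ to $\beta$. Its variation mass is at most $\ell P(g^2)/\epsilon$. So (\ref{eq:budget}) and (\ref{eq:step2}) persist, and now $|g|\le\epsilon$.

\emph{Step 3: rounding.} Move the positive and negative parts of $\beta$ within cells to their cell averages. This writes $\beta=\beta^\flat+\partial\gamma'$ with $\bar\gamma'=|\beta|+|\beta|^\flat$. By (\ref{eq:within}) and (\ref{eq:principle}), $\E\gamma'(d)\lesssim mF_m+F$. Add $\gamma'$ to $\gamma$.

Let $b_y=\beta(V_y)$ and $\Delta_y=\epsilon\ell P(V_y)$. Taking total masses in (\ref{eq:step2}) shows that $|\sum_yb_y|\le\epsilon\ell=\sum_y\Delta_y$. Round $b_y/\Delta_y$ toward zero to get $z_y$. The sum $S=\sum_yz_y\Delta_y$ satisfies
\[
|S|\le\min\Big\{\|\beta\|,\ 2\sum_y\Delta_y\Big\}.
\]
We adjust the $z_y$ to make this sum zero. Visit each center $y\ne y_0$ once, subtracting $2\,\mathrm{sgn}(S)$ from $z_y$, and stop if the next step would carry the sum past zero. Since $\Delta_{y_0}$ is the largest of the $\Delta_y$, the remaining sum has magnitude at most $2\Delta_{y_0}$, whether or not we stop early. Cancel it by changing the real number $z_{y_0}$. Now
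\[
\sum_yz_y\Delta_y=0,\qquad|b_y-z_y\Delta_y|\le3\Delta_y,\qquad\sum_y|z_y|\Delta_y\le2\|\beta\|.
\]

Define $g'$ by $\beta^\flat=\epsilon\ell zP+\ell g'P$. Then $|g'|\le3\epsilon$ and $\ell P(g'^2)\le9\epsilon\|\beta\|$. Replacing $g$ by $g+g'$ gives (\ref{eq:split}), together with (b), (d), and $|g|\le4\epsilon=1/4$. Taking total masses in (\ref{eq:split}) gives $Pg=0$. Property (c) follows from the load bounds and $\epsilon\ell|z|P\le|\beta|^\flat+3\epsilon\ell P$.
\end{IEEEproof}

\subsection{The Cascade}
Iterating Lemma~\ref{lem:split} gives a code that is accurate when mass may be discarded.

\begin{lemma}
\label{lem:cascade}
Some random multiset $\xi'$ of size $n$ satisfies $I(\xi;\xi')+\E T_*(\xi,\xi')\lesssim F$.
\end{lemma}
\begin{IEEEproof}
\emph{Construction.} Let $\ell_k=\lceil n/2^k\rceil$, and let $K$ be the first index with $\ell_K=1$. For $k<K$, let $m_k$ minimize $F_m$ over $\ell_{k+1}<m\le\ell_k$. This range contains at least $\ell_k/3$ integers, so the numbers $B_k=\ell_kF_{m_k}$ satisfy $\sum_kB_k\le3F$.

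Start with $\zeta_0=\xi$ and $Q_0=P$. At stage $k<K$, apply Lemma~\ref{lem:split} to $(\zeta_k,Q_k)$ with $m=m_k$, obtaining $(\gamma_k,g_k,z_k)$. Let
\[
Q_{k+1}=\Big(1+\frac{2\ell_k}{\ell_{k+1}}\,g_k\Big)P .
\]
Since $2\ell_k/\ell_{k+1}\le4$, property (a) makes $Q_{k+1}$ a probability measure bounded by $2P$. Draw $\ell_{k+1}$ conditionally i.i.d.\ letters from it to form $\zeta_{k+1}$. Lemmas~\ref{lem:medium} and~\ref{lem:split} thus apply at every stage, conditionally on $Q_k$.

With $\eta_k=\zeta_k-\ell_kQ_k$, equation (\ref{eq:split}) becomes
\[
\eta_k=\partial\gamma_k+\epsilon\ell_kz_kP+\tfrac12(\zeta_{k+1}-\ell_{k+1}P)-\tfrac12\eta_{k+1}.
\]
Iteration gives
\begin{equation}
\label{eq:telescope}
\xi=nP+\sum_{k<K}(-\tfrac12)^k\Big[\partial\gamma_k+\epsilon\ell_kz_kP+\tfrac12(\zeta_{k+1}-\ell_{k+1}P)\Big]+(-\tfrac12)^K\eta_K .
\end{equation}
Call a pair $(k,y)$ with $k<K$ \emph{dense} if $y\ne y_0$ and $\ell_kP(V_y)\ge\omega_y+k$. The message $U$ consists of $\zeta_1,\ldots,\zeta_K$ and the integers $z_{k,y}$ for all dense pairs.

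\emph{Information.} Compare the synthetic multisets with independent samples from $P$. The chain rule for relative entropy gives
\[
I(\xi;\zeta_1,\ldots,\zeta_K)\le\sum_{k<K}\ell_{k+1}\E\KL(Q_{k+1}\|P)\le16\sum_{k<K}\ell_k\E P(g_k^2)\lesssim F .
\]
By (\ref{eq:ent}) with $\lambda=\omega_y+k$, property (d), and Lemma~\ref{lem:prices}(ii),
\[
\sum_{(k,y)\ {\rm dense}}H(z_{k,y})\le\sum_{k<K}\Big[\ell_k\E P(|z_k|)+4e^{-k}\sum_ye^{-\omega_y}\Big]\lesssim F .
\]
Hence $I(\xi;U)\lesssim F$.

\emph{Error.} Write (\ref{eq:telescope}) as
\begin{equation}
\label{eq:error}
\xi=\Gamma(U)+\partial\gamma+\beta .
\end{equation}
Here $\Gamma(U)$ collects the terms known from $U$. The plan $\gamma$ is the sum of the $2^{-k}\gamma_k$, reversed for odd $k$. The signed measure $\beta$ collects the untransmitted $z$-terms and the last term. Since $2^{-k}n\le\ell_k$, property (d) gives
\[
\E\gamma(d)\lesssim\sum_{k<K}(B_k+2^{-k}F)\lesssim F .
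\]

If $y\ne y_0$ and $(k,y)$ is not dense, then $c_y<2^k(\omega_y+k)$. The definition of $\omega_y$ then gives $\omega_y\lesssim u(y)^p+k+\log(1+\omega_y)$, and so $\omega_y\lesssim u(y)^p+k$. By (\ref{eq:cell}) and (\ref{eq:within}), $v^p\lesssim u^p+k$ on every cell whose value is not sent at stage $k$, including $V_{y_0}$. By (c), (d), and (\ref{eq:principle}), stage $k$ contributes
$\lesssim2^{-k}[(k+1)B_k+F]$ to $\E|\beta|(v^p)$.

Since $2^{-K}\le1/n$ and $\E|\eta_K|\le4P$, the last term contributes at most
\[
\tfrac4nP(v^p)\lesssim\tfrac1n\big[P(u^p)+\log(1+n)\big]\lesssim F .
\]
In total,
\begin{equation}
\label{eq:cost}
\E\big[\gamma(d)+|\beta|(v^p)\big]\lesssim F .
\end{equation}

By (c), for a constant $C$ depending only on $p$,
\[
\bar\gamma+|\beta|\le\sigma:=C\sum_{k\le K}2^{-k}(\zeta_k+\zeta_k^\flat+nP).
\]
Lemma~\ref{lem:medium}, inequality (\ref{eq:Jtri}), and subadditivity give
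\begin{equation}
\label{eq:load}
\E J(\sigma,A\xi)\lesssim F,\qquad A=136\,C .
\end{equation}

\emph{Decoding.} The decoder samples from the posterior, a familiar way to obtain a reproduction distributed as the source~\cite{BM}. For the analysis, let $(\xi',\gamma',\beta',\sigma')$ be a conditionally independent copy of $(\xi,\gamma,\beta,\sigma)$ given $U$. Then $I(\xi;\xi')\le I(\xi;U)\lesssim F$.

Subtracting the two copies of (\ref{eq:error}) eliminates $\Gamma(U)$. Thus $\xi-\xi'=\mu-\nu$, where
\[
\mu=\gamma_1+\gamma_2'+(\beta-\beta')_+,\qquad\nu=\gamma_2+\gamma_1'+(\beta'-\beta)_+ ,
\]
and subscripts $1$ and $2$ now denote marginals. By (\ref{eq:cost}), $\E T_*(\mu,\nu)\lesssim F$. Since $\mu\le\sigma+\sigma'$, we may add the nonnegative measure $\xi+\sigma+\sigma'-\mu$ to both arguments. This gives
\[
\E T_*(\xi+\sigma+\sigma',\ \xi'+\sigma+\sigma')\lesssim F .
\]
By (\ref{eq:load}) for both copies, there is a random $\tau\le A(\xi+\xi')$ with $\E T_*(\sigma+\sigma',\tau)\lesssim F$. The triangle inequality gives $\E T_*(\xi+\tau,\xi'+\tau)\lesssim F$, and Lemma~\ref{lem:cancel} removes $\tau$.
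\end{IEEEproof}

\subsection{Restoring the Discarded Letters}
The price $v(x)^p$ was chosen to cover both the naming of a center and the distance from $x$ to it. One last message therefore completes the code.

\begin{IEEEproof}[Proof of Proposition~\ref{prop:finite}]
Take $\xi'$ from Lemma~\ref{lem:cascade}. By integrality of bipartite matching, $T_*(\xi,\xi')$ is attained by a partial matching. Let $q(x)$ be a center attaining the minimum in (\ref{eq:v}). Let $a_y$ and $a_y'$ count the unmatched letters with $q=y$ in $\xi$ and $\xi'$, respectively. Note that $\sum_ya_y=\sum_ya_y'$. Since $\omega_{q(x)}\le v(x)^p$, inequality (\ref{eq:ent}) and Lemma~\ref{lem:prices}(ii) give
\[
\sum_y\big[H(a_y)+H(a_y')\big]\le\E T_*(\xi,\xi')+8\sum_ye^{-\omega_y}\lesssim F .
\]
Form $\hat\xi$ from $\xi'$ as follows. For each $y$, among the letters with $q=y$, delete the $a_y'$ that are nearest to $y$. Then insert $a_y$ copies of each $y$. The result has size $n$ and is a function of $\xi'$ and the counts, so $I(\xi;\hat\xi)\lesssim F$.

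To bound the distortion, match each unmatched $x$ in $\xi$ to an inserted copy of $q(x)$, at distance at most $v(x)$. Within each class $\{q=y\}$ of $\xi'$, pair the matched letters that were deleted with the unmatched letters that were retained. These are equal in number. If $x'$ and $x''$ form such a pair, then $\rho(x',y)\le\rho(x'',y)\le v(x'')$. Reassigning the partner of $x'$ to $x''$ lengthens its edge by at most $2v(x'')$. Hence $T(\xi,\hat\xi)\le4^pT_*(\xi,\xi')$.
\end{IEEEproof}

This completes the proof of Theorem~\ref{thm:main}.

\section{Arbitrary Single-Letter Distortions}
\label{sec:lists}
When many bits are spent on each letter, an additive estimate is more informative than a multiplicative one. Such an estimate needs no metric. In this section $d\ge0$ is arbitrary, and the reproduction alphabet may differ from $\mathcal X$.

\subsection{Shuffling a Test Channel}
We pass each letter through a test channel and forget the order of the outputs. The analysis reveals the pairs one at a time, as in the entropy proof of Bregman's theorem~\cite{Rad}. The resulting terms also arise in multi-sample bounds on mutual information~\cite{Poole}.

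\begin{lemma}
\label{lem:shuffle}
Let $X\sim P$, and let $(X,W)$ have finite mutual information and information density $\imath$. Suppose $\E d(X,y(W))\le D$ for some function $y$. Then
\[
R_n(D)\le\sum_{k=1}^n\E\log\frac{e^{\imath(X;W)}+k-1}{k}.
\]
\end{lemma}
\begin{IEEEproof}
Take i.i.d.\ copies $(X_i,W_i)$, and let $\hat\xi$ be the multiset of the $y(W_i)$. It meets the distortion constraint. The multiset $\xi$ is a function of $(\xi_k,X_{k+1}^n)$, and the pairs after the $k$th are independent of the first $k$. Therefore
\[
I(\xi;\hat\xi)\le\sum_kI(W_k;\xi\mid W_{k+1}^n)\le\sum_kI(W_k;\xi_k)
=\sum_k\E\log\frac1k\sum_{i\le k}e^{\imath(X_i;W_k)} .
\]
For $i<k$, the conditional mean of $e^{\imath(X_i;W_k)}$ given $(X_k,W_k)$ is $1$. Jensen's inequality completes the proof.
\end{IEEEproof}

\subsection{Multisets and Lists}
Suppose a single letter is described by a list $\mathbf Y=(Y_1,\ldots,Y_L)$ and is charged only for the best entry. The corresponding rate--distortion function is
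\[
\Psi_L(D)=\inf\Big\{I(X;\mathbf Y):\ \E\min_{j\le L}d(X,Y_j)\le D\Big\}.
\]
A reproduction multiset is a list shared by all $n$ letters, with the added requirement that each entry be used exactly once. These two restrictions cost little.

\begin{thm}
\label{thm:list}
For every i.i.d.\ source, every single-letter distortion $d\ge0$, all $n,L\ge1$, and all $D\ge0$,
\[
n\Psi_n(D)\le R_n(D)\le n\Psi_L(D)+\log\binom{n+L-1}{n}.
\]
In particular, $R_n(D)/n$ exceeds $\Psi_n(D)$ by at most two bits. No constant below $1.88$ bits has this property.
\end{thm}
\begin{IEEEproof}
Let $\hat\xi$ be feasible and generated from $\xi$, and list it in uniformly random order. Then $\sum_i\min_jd(X_i,Y_j)\le T(\xi,\hat\xi)$, so by symmetry the list is feasible for each $X_i$. Independence gives
$I(\xi;\hat\xi)\ge\sum_iI(X_i;\mathbf Y)\ge n\Psi_n(D)$.

For the upper bound, take a feasible list of size $L$ with finite mutual information, and put $\lambda=e^{\imath(X;\mathbf Y)}$. Let $M$ be the first index of a best entry, and let $W=(\mathbf Y,M)$. Since $M$ is a function of $(X,\mathbf Y)$, we have $e^{\imath(X;W)}=\lambda/\pi$ almost surely, where $\pi=P_{M|\mathbf Y}(M\mid\mathbf Y)$. Also $\E[1/\pi]\le L$ and $\E[1/\lambda]\le1$. Hence
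\[
\E\log\big(e^{\imath(X;W)}+k-1\big)
=\E\log\lambda+\E\log\Big(\frac1\pi+\frac{k-1}\lambda\Big)
\le I(X;\mathbf Y)+\log(L+k-1).
\]
Lemma~\ref{lem:shuffle} gives the stated bound. For $L=n$, use $\binom{2n-1}n<4^n$.

For the last assertion, let $P$ be uniform on $n$ symbols, with Hamming distortion and $D=0$. Listing the whole alphabet gives $\Psi_n(0)=0$. On the other hand,
\[
\frac{R_n(0)}n=\frac{H(\xi)}n=\frac1n\log\frac{n^n}{n!}+\E\log N!,\qquad N\sim\mathrm{binomial}(n,1/n).
\]
This tends to the entropy of a Poisson variable of mean one, which is $1.882\ldots$ bits.
\end{IEEEproof}

The binomial coefficient is the number of types of length $n$ over $L$ symbols. With the list fixed in advance, the upper bound reduces to the type-counting bound used in~\cite{VG}.

\subsection{Gaussian Letters}
Any multiset code becomes a sequence code once a permutation is appended, so
\begin{equation}
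\label{eq:perm}
R_n(D)\ge nR(D)-\log n! .
\end{equation}
For Gaussian letters, this bound and the trivial bound $R_n\ge0$ are together nearly tight, uniformly in the dimension.

\begin{thm}
\label{thm:gauss}
Let the letters be i.i.d.\ Gaussian vectors of any finite dimension and any covariance, and let $d$ be squared Euclidean distance. For all $n\ge1$ and $D>0$,
\[
0\le\frac{R_n(D)}n-\big(R(D)-\log n\big)_+\le\sqrt{\log n}+2 .
\]
\end{thm}
\begin{IEEEproof}
The lower bound follows from (\ref{eq:perm}). For the upper bound, write $a=\log n$ and $R=R(D)$. Since $e^\imath+k-1\le\max\{1,e^\imath/n\}(n+k-1)$, Lemma~\ref{lem:shuffle} gives
\[
R_n(D)/n\le\E(\imath-a)_++\log4 .
\]
Use the reverse waterfilling test channel. It consists of independent Gaussian pairs with correlation coefficients $t_j$, so $\E\imath=R$ and
\[
\mathrm{var}(\imath)=\sum_jt_j^2\le-\sum_j\log(1-t_j^2)=2R .
\]
Consequently $\E(\imath-a)^2\le(R-a+1)^2+2a$, and
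\[
\E(\imath-a)_+=\tfrac12\big(R-a+\E|\imath-a|\big)\le(R-a)_++\tfrac12+\sqrt{a/2}.
\]
The result follows because $\frac12+\log4<2$.
\end{IEEEproof}

\section{Concluding Comments}
\label{sec:end}

\subsection{Constants and Computation}
The constant $C_p$ produced by the proof is large, and we have not tried to reduce it. The passage from a test channel to a prefix code is not claimed to be computationally efficient. Evaluating $\Sigma_n$ in closed form for a particular source can require estimates for random matchings. Any characterization must contain such information, since the least distortion at zero rate is within a factor $2^p$ of the expected cost per letter of matching two independent samples.

\subsection{Beyond Metrics and Independence}
For distortions that are not powers of a metric, Theorem~\ref{thm:list} gives little information below two bits per letter, and that range remains open. The theorems also assume i.i.d.\ letters from a known parent. Sources with memory and universal coding are not treated here.

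\subsection{Summary}
Consider i.i.d.\ letters with finite $p$th moment, under the $p$th power of a metric. The lossless identity (\ref{eq:lossless}) survives the introduction of distortion once each empirical distribution is smoothed as far as the constraint allows. The resulting sum gives the rate--distortion function, and the best expected length for a single multiset, up to constants that depend only on $p$ (Theorem~\ref{thm:main}).

Under any single-letter distortion, disorder among $n$ i.i.d.\ letters is worth a list of size $n$, to within two bits per letter (Theorem~\ref{thm:list}). For Gaussian vectors under squared error, it is worth $\min\{R(D),\log n\}$ nats per letter, to within $\sqrt{\log n}+2$ (Theorem~\ref{thm:gauss}).

\end{document}
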